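# DeepONets of Size $n$ Attain the Optimal Decay Order $(r\ln n)^2$ in Static-Gain Event-Triggered Control of Reaction-Diffusion PDEs with $C^r$ Reactivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered boundary control of a one-dimensional reaction-diffusion PDE whose static feedback gain is produced by a neural operator (NO). For any bounded reaction coefficient, any Robin coefficient and any prescribed decay rate $\sigma$, we give a backstepping design with exponential decay at rate $\sigma$ and a dwell time independent of the initial conditions. The learned gain need only lie in $H^1$ and be within an explicit sup-norm distance of the exact gain, and this distance need not be small. We then determine how large the network must be. Normalize the diffusivity to one, and let the reaction coefficient and its $r$-th derivative be bounded by $\bar\lambda\ge1$. When $\bar\lambda+\sigma$ is large in terms of $r$, a ReLU DeepONet of size $\exp(O(\sqrt{\bar\lambda+\sigma}/r))$ suffices. Conversely, any rule that computes a static gain from point values of the coefficient needs $\exp(\Omega(\sqrt{\bar\lambda+\sigma}/r))$ of them, if the decay estimate is to hold in continuous time or uniformly in the trigger threshold. In this sense the best rate available from a DeepONet of large size $n$ has order $(r\ln n)^2$.

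## I. INTRODUCTION

In event-triggered control (ETC), the input is held constant until a state-dependent rule asks for an update. A design must preserve stability and must keep the update times from accumulating, which is known as Zeno behavior. For reaction-diffusion PDEs, backstepping feedback [2] has been combined with small-gain triggers [3] and with dynamic triggers [4], [5], the latter going back to [6].

A DeepONet [7] can replace the solver of the backstepping kernel equations [8]. Yuan, Wang and Diagne [1] brought this idea to ETC. Consider diffusivity $\varepsilon$, a nonnegative reaction coefficient $\lambda\in C^2$ with maximum $\bar\lambda$, and a Robin coefficient $q>\bar\lambda/(2\varepsilon)+1/2$. Their main theorem excludes Zeno behavior and gives a decay rate below $\varepsilon/8$. The rate is positive only if the kernel error, measured together with certain derivatives, is doubly exponentially small in $\bar\lambda/\varepsilon$. Their later work [9] treats adaptive PDE-ODE cascades with an enforced dwell time and keeps the condition on $q$. In continuous time, Vazquez and Krstic [10] learn only the gain and reach any decay rate, with an exponentially small tolerance. These results obtain the network from universal approximation and do not bound its size. General complexity bounds for operator learning [11] concern the approximation of a given operator. They do not limit stabilization, since a stabilizing gain need not be close to a backstepping gain.

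This paper improves the main theorem of [1] in three ways.

1. With a modified backstepping gain, the condition on $q$ and the sign and smoothness of $\lambda$ are removed. The rate $\sigma$ is arbitrary, and a sup-norm gain error of $8(\bar\lambda+\sigma)/\varepsilon$ is tolerated. The trigger uses no boundary measurements, and its parameters do not depend on the learned gain.
2. On a $C^r$ ball of coefficients, we construct a sufficiently accurate DeepONet of size $\exp(O(\sqrt{(\bar\lambda+\sigma)/\varepsilon}/r))$, for large $(\bar\lambda+\sigma)/\varepsilon$.
3. The order of this exponent is optimal for estimates that, like the one stated in [1], do not depend on the trigger threshold. The lower bound allows any placement of point sensors, any processing of their readings, and static gains of any magnitude.

It is remarked in [1] that a better-trained network gives faster convergence. Items 2 and 3 determine the order of the corresponding dependence on network size. A different limitation of static boundary feedback, concerning input-to-state gains, is proved in [12].

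Section II states the problem and gives the exact design. Section III constructs the DeepONet and analyzes the continuous-in-time loop. Section IV defines the trigger. The main results are stated and proved in Section V. Section VI gives an example and Section VII concludes.

**Notation:** We write $u[t]=u(\cdot,t)$, $\langle f,g\rangle=\int_0^1fg$, $\|\cdot\|$ for the $L^2(0,1)$ norm, and $\|f\|_{C^k}=\max_{i\le k}\|f^{(i)}\|_\infty$. For a scalar signal,
$$\|f\|_{\sigma,t}^2=\int_0^te^{\sigma t'}|f(t')|^2dt',$$
and likewise for $L^2$-valued signals. The letter $C$ denotes absolute constants, and $C_r$ denotes constants depending only on $r$. Both may change from line to line.

## II. PROBLEM FORMULATION AND CONTINUOUS-IN-TIME CONTROL DESIGN

### A. Problem statement

The plant of [1] is $u_t=\varepsilon u_{xx}+\lambda(x)u$ on $(0,1)$, with a Neumann condition at $0$ and Robin actuation at $1$. Rescaling time replaces $\lambda$ by $\lambda/\varepsilon$ and a rate $\sigma$ by $\sigma/\varepsilon$. We therefore set $\varepsilon=1$:
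$$u_t=u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t).\tag{1}$$

**Assumption 1.** $q\in\mathbb R$, and $\lambda\in L^\infty(0,1)$ is real with $\|\lambda\|_\infty\le\bar\lambda$, where $\bar\lambda\ge1$.

For $u[0]\in L^2$ and $U\in L^2_{\rm loc}$, system (1) has a unique weak solution in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$. Statements about network size refer to the class
$$\Lambda_r=\{\lambda\in C^r[0,1]:\ \|\lambda\|_\infty\le\bar\lambda,\ \|\lambda^{(r)}\|_\infty\le\bar\lambda\},\qquad r=1,2,\dots$$

### B. Continuous-in-time control design

Fix a rate $\sigma>0$ and a damping $c$, and set
$$\mu=\bar\lambda+\sigma,\qquad c\ge100\mu,\qquad a=\lambda+c.\tag{2}$$
Following [2], let $w=Tu=u-\int_0^xk(x,y)u(y)\,dy$, where
$$k_{xx}-k_{yy}=a(y)k,\qquad k_y(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^xa.$$
The inverse is $T^{-1}w=w+\int_0^xl(x,y)w(y)\,dy$, where $l$ solves the same problem with $-a(x)$ in place of $a(y)$.

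Successive approximation gives $k=\sum_{j\ge0}k_j$ with $k_j(x,y)=G_j(\frac{x+y}2,\frac{x-y}2)$. Here, for $\alpha,\beta\ge0$ and $\alpha+\beta\le1$,
$$G_0=-\tfrac12\int_0^\alpha a-\tfrac12\int_0^\beta a,\qquad G_{j+1}=\int_0^\alpha\!\!\int_0^\beta a(|\alpha'-\beta'|)\,G_j(\alpha',\beta')\,d\beta'd\alpha'.\tag{3}$$
If $\|a\|_\infty\le A$, induction gives
$$|G_j|\le\frac{A^{j+1}(\alpha+\beta)(\alpha\beta)^j}{2\,j!\,(j+1)!},$$
and the first derivatives of $G_j$ are bounded by those of the right side. Since $\alpha\beta\le1/4$ and $(2j)!\le4^j(j!)^2$,
$$|k_j|,\ |\partial_xk_j|\le A^{j+1}/(2j)!.\tag{4}$$
The same bounds hold for the series of $l$. Taking $A=1.01c$, we see that $T$ and $T^{-1}$ have norm at most
$$\Gamma=Ce^{1.1\sqrt c}$$
on both $L^2$ and $H^1$. Kernel bounds of order $e^{C\sqrt c}$ appear in [13].

The transformation maps (1) to
$$w_t=w_{xx}-cw,\qquad w_x(0,t)=0,\qquad w_x(1,t)=v(t),\tag{5}$$
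$$v=U-(q+k(1,1))\,u(1,t)-\langle k_x(1,\cdot),u[t]\rangle.\tag{6}$$
Likewise, for $z^2=s+c$, the function $\varphi=T^{-1}\cosh(z\,\cdot)$ solves
$$\varphi''=(s-\lambda)\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=0.\tag{7}$$

These identities are classical for smooth $\lambda$. For $\lambda\in L^\infty$, define the kernels by their series and approximate $\lambda$ a.e. by smooth functions with the same bound. By (3), (4) and dominated convergence, the kernels converge uniformly, and their $x$-derivatives converge in $L^2(0,x)$ uniformly in $x$. For fixed $u[0]$ and $U$, the solutions converge in $C([0,t];L^2)\cap L^2(0,t;H^1)$ by the energy estimate. Hence the inversion formula and (5)–(7) pass to the limit.

The input that makes $v=0$ involves the trace $u(1,t)$, and the condition on $q$ in [1] serves to avoid this trace. We replace it by local averages. Let $\psi_h(y)=2h^{-2}(y-1+h)_+$, which has integral one, and define the exact gain
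$$K=k_x(1,\cdot)+k(1,1)\psi_{h_1}+q\psi_{h_2},\qquad h_1=\frac1{24c},\quad h_2=\frac1{24(1+|q|)}.\tag{8}$$

## III. NO-APPROXIMATED CONTINUOUS-IN-TIME CONTROL DESIGN

A ReLU DeepONet with sensors $x_1,\dots,x_n\in[0,1]$ is a map
$$\hat{\mathcal K}(\lambda)(y)=\sum_{i=1}^pg_i\big(\lambda(x_1),\dots,\lambda(x_n)\big)\,f_i(y),$$
where the branches $g_i$ and trunks $f_i$ are ReLU networks. Its *size* is the number of sensors plus the number of nonzero weights and biases. Its output $\hat K=\hat{\mathcal K}(\lambda)$ is continuous and piecewise affine, so it lies in $H^1$. Our only requirement on a learned gain is
$$\hat K\in H^1(0,1),\qquad\|\hat K-K\|_\infty\le c/12.\tag{9}$$
Such gains exist for every $\lambda$ in Assumption 1, because by (3) $K$ is within $\bar\lambda/2$ of a continuous function. The tolerance in (9) is absolute; $K$ itself can be exponentially large in $\sqrt c$.

**Lemma 1.** *Let $c=100\mu$, with $\mu$ sufficiently large in terms of $r$. For each $q$, there is a ReLU DeepONet of size at most $\exp(C\sqrt\mu/r)$ whose output satisfies (9) for all $\lambda\in\Lambda_r$.*

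*Proof.* We use the familiar method of emulating an iterative solver by a network. Let $n=\lceil e^{6\sqrt c/r}\rceil$, so that $n\ge2c$ for large $c$. Let $\tilde a$ be the polynomial interpolant of $a$ at $n+1$ Chebyshev nodes. Jackson's theorem and the logarithmic bound on the Lebesgue constant give, for large $c$,
$$\|a-\tilde a\|_\infty\le C_r\bar\lambda n^{-r}\ln n\le e^{-2\sqrt c}.$$
Both functions are bounded by $A=2c$.

The term $k_j$ is $(j+1)$-linear in $a$, and the proof of (4) applies to the multilinear form. Replacing $a$ by $\tilde a$ therefore changes $k_x(1,\cdot)$ by at most
$$e^{-2\sqrt c}\sum_j\frac{(j+1)A^j}{(2j)!}\le e^{-2\sqrt c}\cosh\sqrt{2A}\le1.$$
It changes $k(1,1)\psi_{h_1}$ by at most $24ce^{-2\sqrt c}\le1$. Dropping the terms with $j>n$ costs at most $4^{-n}A\cosh(2\sqrt A)\le1$. Since $c/12>4$, it remains to realize the truncated gain for $\tilde a$ with error at most $1$.

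Let $|\cdot|_1$ be the sum of the absolute values of the monomial coefficients. The coefficients of $\tilde a$, those of $G_0$, and $k(1,1)$ are affine functions of the sensor values. Bernstein's growth inequality bounds $\tilde a$ by $6^nA$ on the unit disc, so $|\tilde a|_1\le e^{Cn}$. On $\alpha\ge\beta$, symmetry turns (3) into
$$G_{j+1}=\Big(2\int_0^\beta\!\!\int_0^{\alpha'}+\int_\beta^\alpha\!\!\int_0^\beta\Big)\tilde a(\alpha'-\beta')\,G_j(\alpha',\beta')\,d\beta'd\alpha'.$$
On this region $G_0,\dots,G_n$ are thus polynomials of degree $O(n^2)$. The map $(\tilde a,G_j)\mapsto G_{j+1}$ is bilinear, with norm at most $2^{n+2}$ for $|\cdot|_1$. It consists of $O(n^5)$ scalar products followed by a fixed linear map. Over the $n$ steps, all coefficients are bounded by $e^{Cn^2}$, and errors in the products are amplified by at most $e^{Cn^2}$.

By [14, Proposition 3], multiplication on $[-1,1]^2$ is approximated within $\delta\in(0,1/2)$ by a ReLU network of size and depth $O(\ln(1/\delta))$. After rescaling, each of our products can be computed within $e^{-C'n^2}$ at size $O(n^2)$, for any fixed $C'$. Values are carried between layers by $x=x_+-(-x)_+$.

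The $O(n^2)$ coefficients of $\sum_{j\le n}\partial_xk_j(1,y)$ are linear functions of those of the $G_j$, with norm $O(n^2)$. We take their approximations as branches. The corresponding trunks approximate the monomials $y^i$ by repeated multiplication. The trunks $\psi_{h_1},\psi_{h_2}$ and their branches are realized exactly. For a large absolute $C'$, the total error is at most $1$ and the size is at most $n^C$. ∎

We next analyze the feedback $U_{NO}(t)=\langle\hat K,u[t]\rangle$, allowing an actuation error $d=U_{NO}-U$. As in [10], we transform with the exact kernel, so that the learning error enters only at the boundary. By (6), $v=Eu[t]-d$, where
$$Ef=\langle\hat K-K,f\rangle+k(1,1)\big(\langle\psi_{h_1},f\rangle-f(1)\big)+q\big(\langle\psi_{h_2},f\rangle-f(1)\big).$$
Since $|k(1,1)|\le c$, condition (9) gives
$$|Ef|\le\frac c{12}\|f\|_{L^1}+c\int_{1-h_1}^1|f'|+|q|\int_{1-h_2}^1|f'|.\tag{10}$$
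The next lemma estimates the response to $v$ without using the large constant $\Gamma$.

**Lemma 2.** *Let Assumption 1, (2) and (9) hold. Let $w^v$ solve (5) with $v\in L^2_{\rm loc}$ and zero initial state, and put $u^v=T^{-1}w^v$. Then, for all $t$,*
$$\|u^v\|_{\sigma,t}\le\tfrac14\|v\|_{\sigma,t},\qquad\|Eu^v\|_{\sigma,t}\le\tfrac12\|v\|_{\sigma,t}.$$

*Proof.* The transfer function from $v$ to $u^v$ is $g=\varphi/(z\sinh z)$, with $z=\sqrt{s+c}$ and $\varphi$ as in (7). Its poles lie in $s\le-c$. By causality and Plancherel's theorem, it suffices to prove $\|g\|\le1/4$ and $|Eg|\le1/2$ on $\operatorname{Re}s=-\sigma/2$.

Put $\zeta=\sqrt{s+\mu}$, so that $\operatorname{Re}\zeta^2\ge\mu/2$. The functions $P_\pm=\varphi\pm\varphi'/\zeta$ satisfy
$$P_\pm'=\pm\zeta P_\pm\mp(\mu+\lambda)\varphi/\zeta.$$
Gronwall's inequality for $(|P_+|+|P_-|)/2$ gives
$$|\varphi(x)|,\ |\varphi'(x)/\zeta|\le\exp\big(x(\operatorname{Re}\zeta+2\mu/|\zeta|)\big).$$
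The arguments of $z$ and $\zeta$ lie in $(-\pi/4,\pi/4)$, and $|\zeta|^2\le|z|^2\le(2c/\mu)|\zeta|^2$. Hence
$$\operatorname{Re}(z-\zeta)=\operatorname{Re}\frac{c-\mu}{z+\zeta}\ge\frac{c-\mu}{2\sqrt2\,|z|}\ge\frac{(c-\mu)\sqrt\mu}{4\sqrt c\,|\zeta|}\ge\frac{2\mu}{|\zeta|}.$$
Also $\operatorname{Re}z\ge\sqrt{0.99c}>9$, so $|\sinh z|\ge0.4e^{\operatorname{Re}z}$. It follows that
$$|g(x)|\le2.5\,|z|^{-1}e^{-(1-x)\operatorname{Re}z},\qquad|g'(x)|\le2.5.$$
Thus $\|g\|\le1/4$ and $\|g\|_{L^1}\le3/c$, and (10) gives $|Eg|\le\frac14+\frac18+\frac18$. ∎

**Theorem 1.** *Let Assumption 1, (2) and (9) hold. Let $u$ solve (1), and suppose that $\|d\|_{\sigma,t}^2\le m_0+\|u\|_{\sigma,t}^2$ for some $t,m_0\ge0$. Then*
$$e^{\sigma t}\|u[t]\|^2+\|u\|_{\sigma,t}^2+m_0\le\Upsilon\,(\|u[0]\|^2+m_0),\qquad\Upsilon=C(1+|q|)e^{7\sqrt c}.\tag{11}$$
*In particular, under $U=U_{NO}$ we have $\|u[t]\|^2\le\Upsilon e^{-\sigma t}\|u[0]\|^2$.*

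*Proof.* Since $w(1)^2\le2\|w\|^2+\|w_x\|^2$, solutions of (5) satisfy
$$\tfrac d{dt}\|w\|^2\le-\|w_x\|^2-(2c-2)\|w\|^2+v^2.$$
Therefore
$$e^{\sigma t}\|w[t]\|^2+\int_0^te^{\sigma t'}\|w[t']\|_{H^1}^2dt'\le\|w[0]\|^2+\|v\|_{\sigma,t}^2.\tag{12}$$
Write $u=u^0+u^v$, where $Tu^0$ solves (5) with zero input. From $v=Eu-d$, the hypothesis and Lemma 2,
$$\|v\|_{\sigma,t}\le\|Eu^0\|_{\sigma,t}+\|u^0\|_{\sigma,t}+\sqrt{m_0}+\tfrac34\|v\|_{\sigma,t}.$$
By (10), $|Ef|\le C(c+\sqrt{|q|})\|f\|_{H^1}$. Applying (12) to $Tu^0$ then gives
$$\|v\|_{\sigma,t}\le4\sqrt{m_0}+C(c+\sqrt{|q|})\,\Gamma^2\|u[0]\|.$$
Insert this in (12) for $w=Tu$ and apply $T^{-1}$. The resulting constant is at most $C(1+|q|)c^2\Gamma^6$, which gives (11). ∎

## IV. EVENT-TRIGGERED NO-APPROXIMATED BOUNDARY CONTROL DESIGN

Starting from $t_0=0$, apply on $[t_j,t_{j+1})$ the input
$$U(t)=\langle\hat K,u[t_j]\rangle,\qquad\text{so that}\qquad d(t)=\langle\hat K,u[t]-u[t_j]\rangle.\tag{13}$$
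The event times are generated by
$$t_{j+1}=\inf\{t>t_j:\ d(t)^2\ge\xi m(t)\},\qquad\inf\emptyset=\infty,\tag{14}$$
$$\dot m=-\eta m-\lambda_dd^2+\kappa\|u[t]\|^2,\qquad m(0)>0.\tag{15}$$
The parameters $\xi,\eta,\lambda_d,\kappa$ are positive, and $m$ is continuous across events. This is the trigger of [1] with the sign of $m$ reversed and the terms in $u(0,t)$ and $u(1,t)$ deleted.

Between events $d^2\le\xi m$, so
$$m(t)\ge e^{-(\eta+\lambda_d\xi)(t-t_j)}\Big(m(t_j)+\kappa\int_{t_j}^t\|u\|^2\Big).\tag{16}$$
In particular $m$ stays positive. We set $\Omega(t)=\|u[t]\|^2+m(t)$.

## V. MAIN RESULT

**Theorem 2.** *Let Assumption 1 hold, let $\sigma>0$ and $c\ge100(\bar\lambda+\sigma)$, and let $\hat K$ satisfy (9). Choose any $\xi>0$, $\eta\ge\sigma$ and $0<\kappa\le1\le\lambda_d$. For all $u[0]\in L^2(0,1)$ and $m(0)>0$, the closed loop (1), (13)–(15) has the following properties.*

1) *There is $\tau>0$, independent of the initial conditions, such that $t_{j+1}-t_j\ge\tau$ at every event.*

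2) *With $\Upsilon$ as in (11),*
$$\Omega(t)\le\Upsilon\,\Omega(0)\,e^{-\sigma t},\qquad t\ge0.\tag{17}$$

Here, as in the statement of [1, Theorem 3], $\Upsilon$ and $\sigma$ do not depend on the threshold $\xi$. We use this form of guarantee to compare networks.

**Definition 1.** A *gain operator* is any map $\hat{\mathcal K}:\Lambda_r\to L^2(0,1)$. It *uses at most $n$ sensors* if $\hat{\mathcal K}(\lambda)$ depends only on the values of $\lambda$ on a fixed set of at most $n$ points. It *achieves the rate $\sigma$* if for each $\lambda\in\Lambda_r$ there is a constant $\Upsilon$ with the following property. For every $\xi>0$, one can choose $\eta,\lambda_d,\kappa$ so that the loop with gain $\hat{\mathcal K}(\lambda)$ is free of Zeno behavior and satisfies (17) for all initial conditions.

**Theorem 3.** *There are absolute constants $0<c_1<c_2$, and for each $r\ge1$ a number $\mu_r$, with the following properties. Let $q\in\mathbb R$, $\bar\lambda\ge1$, $\sigma>0$ and $\bar\lambda+\sigma\ge\mu_r$.*

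1) *Some ReLU DeepONet of size at most $\exp(c_2\sqrt{\bar\lambda+\sigma}/r)$ achieves the rate $\sigma$.*

2) *No gain operator using at most $\exp(c_1\sqrt{\bar\lambda+\sigma}/r)$ sensors achieves the rate $\sigma$. For each such operator there is a nonnegative $\lambda\in\Lambda_r$ whose continuous-in-time closed loop has an eigenvalue with real part greater than $-\sigma/2$.*

**Corollary 1.** *Fix $r$, $q$ and $\bar\lambda\ge1$. Let $\sigma^*(n)$ be the supremum of the rates achieved by ReLU DeepONets of size at most $n$. For all sufficiently large $n$,*
$$c_2^{-2}(r\ln n)^2-\bar\lambda\ \le\ \sigma^*(n)\ \le\ c_1^{-2}(r\ln n)^2-\bar\lambda.$$

Property 1 of Theorem 3 follows from Lemma 1 and Theorem 2. The corollary follows by solving the two bounds of Theorem 3 for $\sigma$. The remaining claims are proved below.

### A. Proof of property 1 of Theorem 2

**Lemma 3.** *Under Assumption 1, the loop (1), (13)–(15) has a positive dwell time, independent of the initial conditions, for every $\hat K\in H^1$ and all positive $\xi,\eta,\lambda_d,\kappa$.*

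*Proof.* In this proof $C_*$ denotes constants depending only on $\lambda,q,\hat K$. Let $(\gamma_i,e_i)$ be the eigenvalues and orthonormal eigenfunctions of $-\partial_x^2-\lambda$ with the homogeneous boundary conditions of (1). Put $\hat K_i=\langle\hat K,e_i\rangle$. The form domain of this operator is $H^1$, on which the trace is bounded. Hence
$$\sum(1+|\gamma_i|)\hat K_i^2<\infty,\qquad\sum\frac{e_i(1)^2}{1+|\gamma_i|}<\infty.\tag{18}$$

Shift time so that $t_j=0$, and consider $t\le1$ up to the next event. Write $u=f+Ug$, where $f$ is the free response and $g$ is the unit step response. The coefficients of $g[t]$ are $e_i(1)\int_0^te^{-\gamma_it'}dt'$, and the integral is at most $C_*\min\{t,(1+|\gamma_i|)^{-1}\}$. By (18),
$$\|g[t]\|^2\le C_*t,\qquad|\langle\hat K,g[t]\rangle|\le C_*t.$$

Let $I(t)=\int_0^t\|f\|^2$. The identity $(1-e^{-\gamma t})^2=2\gamma\tanh(\gamma t/2)\int_0^te^{-2\gamma t'}dt'$ and the Cauchy–Schwarz inequality give
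$$\langle\hat K,f[t]-f[0]\rangle^2\le\varpi(t)I(t),\qquad\varpi(t)=\sum2\gamma_i\tanh(\gamma_it/2)\,\hat K_i^2.$$
The function $\varpi$ is nondecreasing, and $\varpi(t)\to0$ as $t\to0$ by (18).

Square the identity $U=\langle\hat K,f[t']\rangle-\langle\hat K,f[t']-f[0]\rangle$ and integrate over $t'\in[0,t]$. This gives $tU^2\le C_*I(t)$. Consequently,
$$d(t)^2\le C_*(\varpi(t)+t)I(t),\qquad I(t)\le2\int_0^t\|u\|^2+C_*tI(t).$$
For small $t$ we obtain $d(t)^2\le C_*(\varpi(t)+t)\int_0^t\|u\|^2$. Choose $\tau$ in this range so that
$$C_*(\varpi(\tau)+\tau)\le\xi\kappa e^{-(\eta+\lambda_d\xi)\tau}.$$
By (16), $d^2<\xi m$ up to time $\tau$, so no event occurs by then. ∎

### B. Proof of property 2 of Theorem 2

By Lemma 3, the solution exists for all $t\ge0$. Multiply (15) by $e^{\sigma t}$ and integrate. Since $m>0$, $\eta\ge\sigma$ and $\kappa\le1\le\lambda_d$,
$$e^{\sigma t}m(t)+\|d\|_{\sigma,t}^2\le m(0)+\|u\|_{\sigma,t}^2.$$
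Thus Theorem 1 applies with $m_0=m(0)$, and the left side of (11) is at least $e^{\sigma t}\Omega(t)$. This proves (17). ∎

### C. Proof of property 2 of Theorem 3

As is usual in lower bounds for point evaluations, we look for a harmful perturbation of $\lambda$ that vanishes at every sensor. The difficulty is that the sensors may cluster at many scales, and a very large gain can use such clusters to differentiate the state. The next lemma shows that $N$ points, however placed, can be handled with polynomials of degree $O(\ln N)$. Its proof uses the heavy-path counting argument of [15].

**Lemma 4.** *Let $S\subset[-1,1]$ have $N$ points, including $\pm1$. Let $M\ge2$ be an integer and put $J=M(1+\lfloor\log_2N\rfloor)$. For each $\gamma\in\mathbb C$ there are $p_0,\dots,p_{J-1}\in C^\infty[-1,1]$, whose derivatives of orders $1,\dots,M-1$ vanish on $S$, such that*
$$e^{\gamma y}=\sum_{j<J}p_j(y)e^{jy},\qquad\|p_j\|_{C^M}\le C_M\,e^{|\operatorname{Re}\gamma|}\big(C(1+|\gamma|/J)\big)^J.$$

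*Proof.* Use the variable $t=e^y\in[1/e,e]$, identify $S$ with its image, and put $F(t)=t^\gamma$. For $i\le J$,
$$\frac{|F^{(i)}|}{i!}\le e^{|\operatorname{Re}\gamma|+J}\,\frac{(|\gamma|+J)^J}{J!}\le Q:=e^{|\operatorname{Re}\gamma|}\big(e^2(1+|\gamma|/J)\big)^J.$$

*A tree of clusters.* Cut $S$ at every gap longer than $1/(NJ)$. The resulting blocks have diameter at most $1/J$. Split each block recursively down to singletons: a set $Z$ is cut at a longest gap into $Z'$ and $Z''$, labeled so that $|Z''|\le|Z'|$. Define an anchor $t_Z\in Z$ by $t_Z=t_{Z'}$, a singleton being its own anchor.

*Polynomials on the tree.* We assign to each $Z$ a polynomial $P_Z$ of degree less than $J$ and an integer $L_Z\in[M,J]$ such that
$$(F-P_Z)^{(i)}(t_Z)=0\quad(i<L_Z),\qquad|(F-P_Z)^{(L_Z)}|\le Q\,L_Z!\quad\text{on }\operatorname{conv}Z.\tag{19}$$
A block receives $L_Z=J$ and the Taylor polynomial of $F$ at $t_Z$ of degree $J-1$. The larger child $Z'$ inherits $P_Z$ and $L_Z$. The smaller child receives $L_{Z''}=L_Z-M$. Its polynomial $P_{Z''}$ is $P_Z$ plus a correction, namely the Taylor polynomial of $F-P_Z$ at $t_{Z''}$ of degree $L_{Z''}-1$. A branch of the tree passes to a smaller child at most $\lfloor\log_2N\rfloor$ times, so $L_Z\ge M$ throughout.

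Let $D=\operatorname{diam}Z$. By (19) and Taylor's formula, on $\operatorname{conv}Z$ we have
$$\frac{|(F-P_Z)^{(i)}|}{i!}\le Q\binom{L_Z}{i}D^{L_Z-i}\le Q(JD)^M\le Q,\qquad i\le L_Z-M.$$
The case $i=L_Z-M$ verifies (19) for $Z''$, because the correction has lower degree. The other cases bound the monomial coefficients of the correction by $4^JQ(JD)^M$. In particular, the coefficients of every $P_Z$ are bounded by $(J+1)4^JQ$.

*Neighboring points.* Let $t,t'$ be neighbors in $S$ at distance $g$. If they lie in one block, they are separated when some $Z$ of diameter at most $Ng$ is split. Each of $P_{\{t\}}$ and $P_{\{t'\}}$ differs from $P_Z$ by at most $J$ corrections. Hence their coefficients differ by at most
$$2(J+1)4^JQ\,(JNg)^M\le C_MC^JQ\,g^M,$$
where we used $N^M\le2^J$ and $J^M\le M!\,e^J$. The same bound holds for neighbors in different blocks, since then $JNg>1$.

*Patching.* On each gap, join the $j$-th coefficients of $P_{\{t\}}$ and $P_{\{t'\}}$ by a rescaled fixed smooth step that is constant near its ends. This gives functions $p_j$ that are constant near each point of $S$ and have $C^M$ norm at most $C_MC^JQ$. The remainder $F-\sum p_jt^j$ obeys a bound of the same form. By (19), its derivatives of order less than $M$ vanish on $S$. Add it to $p_0$ and return to the variable $y$. ∎

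In the next lemma $y$ is the space variable and $x$ is a real spectral parameter. Given a real $\hat K\in L^2$ and $q\in\mathbb R$, put
$$Bf=f'(1)+qf(1)-\langle\hat K,f\rangle.$$
Let $\varphi_b(\cdot,z)$ solve $\varphi''=(z^2-b)\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Define
$$\Delta_b(z)=B\varphi_b(\cdot,z),\qquad\Delta(z)=\Delta_0(z)=B\cosh(z\,\cdot).$$
The function $\Delta_{\theta b}(z)$ is entire in $(\theta,z)$ and even in $z$.

**Lemma 5.** *There are an absolute constant $c_0>0$ and numbers $R_r$ with the following property. Let $R\ge R_r$, and let $X\subset[0,1]$ have at most $e^{c_0R/r}$ points. For every real $\hat K\in L^2$ and $q\in\mathbb R$, there are a real $b\in C^r[0,1]$ and $z\in\mathbb C$ such that*
$$\|b\|_{C^r}\le\tfrac12,\qquad b|_X=0,\qquad\operatorname{Re}z^2>-R^2,\qquad\Delta_b(z)=0.$$

*Proof.* Call a real $b\in C^r$ *admissible* if $\|b\|_{C^r}\le1/2$ and $b|_X=0$. Suppose that no admissible $b$ gives a zero in $\mathcal D=\{\operatorname{Re}z^2>-R^2\}$. We show that the harmonic function $\ln|\Delta|$ is then almost independent of $\operatorname{Im}z$. It must therefore be almost affine on the real axis, which is incompatible with being even and growing like $|x|$.

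*Conventions.* Add $0$ and $1$ to $X$. We use Lemma 4 with $S=X\cup(-X)$ and $M=r+4$. For small $c_0$ and large $R_r$,
$$J\le17r+8c_0R\le9c_0R\le R/32.$$
For $x\in\mathbb R$ put
$$\rho=\rho(x)=R+|x|,\qquad\ell=\ell(x)=\sqrt{J\rho}.$$
The distance from $x$ to $\partial\mathcal D$ is $\sqrt{R^2+x^2/2}>\rho/2$. Hence $\mathcal D$ contains the disc $|z-x|\le\rho/2$.

We write $P\preceq P'$ for $P\le e^{C\ell}P'$, where $C$ is absolute and independent of $c_0$. For large $R_r$, all factors $C_r\rho^{Cr}$ and $(C(1+\rho/J))^J$ are $\preceq1$. Also $\ell(x')\le2\ell(x)$ when $|x'-x|\le\rho(x)$.

We use Harnack's inequality in the following form.

**(H)** Suppose the disc $|z-z_*|\le2J$ lies in $\mathcal D$ and $|\Delta|\preceq\Theta$ on it. If $\Theta\preceq|\Delta|$ at some point within distance $J$ of $z_*$, then $\Theta\preceq|\Delta(z_*)|$.

This follows by applying Harnack's inequality to the nonnegative harmonic function $C\ell+\ln\Theta-\ln|\Delta|$.

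For $\nu\in\{r,r+1,r+2\}$, let $Y_\nu(z)$ be the space of complex $f\in C^{\nu+2}[0,1]$ such that $f'(0)=0$ and $f''-z^2f$ vanishes on $X$ together with its first $\nu$ derivatives. Equip it with the norm
$$\max_{i\le\nu+2}\ \sup_y\,e^{-|\operatorname{Re}z|y}\,|f^{(i)}(y)|.$$
Let $N_\nu(z)$ be the norm of $B$ on this space.

*Step 1: changing the spectral parameter.* Let $\nu\in\{r,r+1\}$, $1\le|z|\le3\rho$ and $|z_0|\le3\rho$. We claim that
$$N_{\nu+1}(z)\preceq e^{3|\operatorname{Re}(z-z_0)|}\max_{0\le j<J}N_\nu(z_0+j).\tag{20}$$
For $f\in Y_{\nu+1}(z)$, put $f_\pm=(f\pm f'/z)/2$ and $a_\pm=e^{\mp zy}f_\pm$. Then
$$a_+(0)=a_-(0),\qquad a_\pm'=\pm e^{\mp zy}(f''-z^2f)/(2z).$$
So the derivatives of $a_\pm$ of orders $1,\dots,\nu+2$ vanish on $X$. Apply Lemma 4 with $\gamma=z-z_0$, and set
$$f_j=a_+(y)p_j(y)e^{(z_0+j)y}+a_-(y)p_j(-y)e^{-(z_0+j)y}.$$
Then $\sum f_j=f$. The coefficients of the two exponentials agree at $0$. Their derivatives of orders $1,\dots,\nu+2$ vanish on $X$, since $\nu+2\le M-1$. Hence $f_j\in Y_\nu(z_0+j)$.

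To bound its norm, write
$$f_j=f_+\,p_j(y)e^{(j-\gamma)y}+f_-\,p_j(-y)e^{-(j-\gamma)y}.$$
The function $p_j$, the exponential, and the change of weight each contribute a factor $\preceq e^{|\operatorname{Re}\gamma|}$. This proves (20).

For $f=\cosh(zy)$ we have $a_\pm=1/2$, and no division by $z$ is needed. Thus the right side of (20) also bounds $|\Delta(z)|$, in the sense of $\preceq$, for all $|z|\le3\rho$.

*Step 2: real parameters.* We claim that
$$N_r(x)\preceq|\Delta(x)|,\qquad x\in\mathbb R.\tag{21}$$
Let $f\in Y_r(x)$ be real, with norm at most $\theta=1/(C_r\rho^{r+2})$. Put
$$\varphi=\cosh(xy)+f,\qquad b=-(f''-x^2f)/\varphi.$$
For large $C_r$, we have $\varphi\ge e^{|x|y}/4$ and $b$ is admissible. Moreover $\varphi=\varphi(0)\varphi_b(\cdot,x)$, so $\Delta(x)+Bf\ne0$. The same holds with $tf$ in place of $f$ for every $t\in[-1,1]$. Hence $|Bf|<|\Delta(x)|$. Splitting a complex $f$ into real and imaginary parts gives (21).

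*Step 3: an upper bound.* Let $\mathcal B$ be the set of complex $b$ with $\|b\|_{C^{r+1}}\le1$ that vanish on $X$ together with their first $r+1$ derivatives. For $b\in\mathcal B$ we have $\varphi_b(\cdot,z)\in Y_{r+1}(z)$. If $|z|\le3\rho$, its norm is at most $C_r\rho^{r+3}$. This follows by applying Gronwall's inequality to
$$\varphi_b(y)=\cosh(zy)-\int_0^y\frac{\sinh(z(y-y'))}{z}\,b(y')\varphi_b(y')\,dy'$$
and then differentiating.

Let $\Theta=\max_{0\le j<J}|\Delta(x+j)|$. By (20) with $z_0=x$, and by (21),
$$|\Delta_b(z)|\preceq e^{3|\operatorname{Re}z-x|}\,\Theta\qquad\text{for }|z-x|\le\rho,\ |z|\ge1.$$
The maximum principle on the unit disc extends this to all of $|z-x|\le\rho/2$. Taking $b=0$ and applying (H) at $z_*=x$ gives $\Theta\preceq|\Delta(x)|$. Therefore
$$|\Delta_b(z)|\preceq e^{3|\operatorname{Re}z-x|}\,|\Delta(x)|,\qquad b\in\mathcal B,\quad|z-x|\le\rho/2.\tag{22}$$

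*Step 4: real perturbations at complex parameters.* Let $b\in\mathcal B$ be real. Apply (22) with both the center and $z$ equal to a real point $x'$, and use Schwarz's lemma in $\theta$. This yields $\theta_0=e^{-C\ell}\le1/2$ such that
$$|\Delta_{\theta b}(x')/\Delta(x')-1|\le\tfrac12\qquad\text{for }0<\theta\le\theta_0,\ |x'-x|\le\rho/2.$$
Since $\theta b$ is admissible, the functions $\log(\Delta_{\theta b}(z)/\Delta(x))$ and $\log(\Delta(z)/\Delta(x))$ are holomorphic on $|z-x|\le\rho/2$. Choose the branches that are real at $x$; there they have modulus at most $1$. By (22), their real parts are at most $C\rho$. The Borel–Carathéodory inequality bounds their moduli by $C\rho$ on $|z-x|\le\rho/4$.

Their difference has modulus at most $1$ on the real diameter of this disc. Seen from a point with $|z-x|\le\rho/16$, the arc of the half-disc containing that point has harmonic measure at most $\frac4\pi\arctan\frac14<\frac12$. The two-constants theorem therefore bounds the difference by $C\sqrt\rho\le C\ell$ at such points. Hence
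$$|\Delta_{\theta b}(z)|\preceq|\Delta(z)|,\qquad0<\theta\le\theta_0,\quad|z-x|\le\rho/16.\tag{23}$$

*Step 5: a lower bound.* Let $x\ge0$, $|\omega|\le\rho/32$ and $z_0=x+1+i\omega$. Let $z=z_0+j$ with $0\le j<J$. Then $|z-x|\le\rho/16$ and $1\le\operatorname{Re}z-x\le J$.

The derivative of $\Delta_{\theta b}(z)$ at $\theta=0$ is $B\chi_b$, where
$$\chi_b''-z^2\chi_b=-b\cosh(zy),\qquad\chi_b(0)=\chi_b'(0)=0.$$
By (22) and Cauchy's estimates, $|\Delta_{\theta b}(z)-\Delta(z)-\theta B\chi_b|\preceq\theta^2|\Delta(x)|$. Together with (23), this gives
$$|B\chi_b|\preceq\theta^{-1}|\Delta(z)|+\theta|\Delta(x)|,\qquad0<\theta\le\theta_0.\tag{24}$$
This holds first for real $b\in\mathcal B$, and then for all $b\in\mathcal B$ by linearity.

We have $|\cosh(zy)|\ge e^{y\operatorname{Re}z}/(C|z|)$ on $[0,1]$. Indeed, the modulus is at least $\cos1$ when $|z|y\le1$. Otherwise it is at least $\sinh(y\operatorname{Re}z)$, and $y\operatorname{Re}z\ge1/|z|$.

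Let $f\in Y_{r+1}(z)$ have norm one, and put $b=-(f''-z^2f)/\cosh(zy)$. Then $b$ is an element of $\mathcal B$ multiplied by a scalar of size at most $C_r\rho^{Cr}$, and $f=f(0)\cosh(zy)+\chi_b$. So (24) also holds with $N_{r+1}(z)$ on the left.

Now apply the last statement of Step 1 to $\cosh(xy)$, with $\nu=r+1$:
$$|\Delta(x)|\preceq\theta^{-1}\max_{0\le j<J}|\Delta(z_0+j)|+\theta|\Delta(x)|.$$
The implied constant does not depend on $\theta$. Taking $\theta=e^{-C\ell}$ with $C$ large absorbs the last term, so $|\Delta(x)|\preceq\max_j|\Delta(z_0+j)|$. By (22) and (H) at $z_*=x+i\omega$, we obtain $|\Delta(x)|\preceq|\Delta(x+i\omega)|$.

Put $H=\ln|\Delta|$. Combining the last bound with (22) and the evenness of $\Delta$ gives
$$|H(x+i\omega)-H(x)|\le C\ell(x),\qquad x\in\mathbb R,\quad|\omega|\le\rho(x)/32.\tag{25}$$

*Step 6: the contradiction.* The function $H$ is harmonic in $\mathcal D$ and $H(\bar z)=H(z)$, so $H_\omega=0$ on the real axis. Fix $|\omega'|\le\rho/100$. By (25), the harmonic function $H(z+i\omega')-H(z)$ is bounded by $C\ell$ on $|z-x|\le\rho/100$. The interior gradient estimate at $z=x$ gives
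$$|H_\omega(x+i\omega')|\le C\ell/\rho.$$
As $x$ is arbitrary, $|H_\omega|\le C\ell/\rho$ on the whole disc $|z-x|\le\rho/200$. A second gradient estimate gives
$$|H_{xx}(x)|=|H_{\omega\omega}(x)|\le C\ell/\rho^2=C\sqrt J\,(R+|x|)^{-3/2}.$$

By evenness, $H_x(0)=0$. On the other hand, $\Delta(x)=x\sinh x+O(e^x)$ as $x\to\infty$, so $H(x)/x\to1$. Hence
$$1\le\int_0^\infty|H_{xx}|\,dx\le C\sqrt{J/R}\le3C\sqrt{c_0}.$$
This is false for a sufficiently small absolute $c_0$. ∎

We can now prove property 2. Take $c_1\le c_0/\sqrt2$, $\mu_r\ge2R_r^2$ and $R^2=(\bar\lambda+\sigma)/2$. Let $X$ be the sensor set, and let $\hat K$ be the gain returned for the constant coefficient $\bar\lambda/2$. Take $b$ and $z$ from Lemma 5.

The coefficient $\lambda=\bar\lambda/2+b$ is nonnegative and belongs to $\Lambda_r$. It has the same sensor values as $\bar\lambda/2$, so it receives the same gain $\hat K$. Since $B\varphi_b(\cdot,z)=0$, the number $s=z^2+\bar\lambda/2$ is an eigenvalue of its continuous-in-time loop, and $\operatorname{Re}s>-\sigma/2$.

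Suppose that the operator nevertheless achieves the rate $\sigma$. Let $u^*=\operatorname{Re}(e^{st}\varphi_b)$, which solves the continuous-in-time loop and has $u^*[0]\ne0$. Let $u^\xi$ be the event-triggered solution with threshold $\xi$, initial state $u^*[0]$ and $m(0)=1$. By (14) and (17),
$$d^2\le\xi m\le\xi\Upsilon\Omega(0).$$
The difference $\tilde u=u^\xi-u^*$ solves (1) with zero initial state and input $\langle\hat K,\tilde u\rangle-d$. The trace inequality gives $\frac d{dt}\|\tilde u\|^2\le C_*\|\tilde u\|^2+d^2$, with $C_*$ independent of $\xi$. Hence $u^\xi[t]\to u^*[t]$ as $\xi\to0$ for each $t$, and therefore
$$\|u^*[t]\|^2\le\Upsilon\Omega(0)e^{-\sigma t}.$$
But $u^*[t]=e^{t\operatorname{Re}s}u^*[0]$ along a sequence $t\to\infty$. This contradicts $\operatorname{Re}s>-\sigma/2$ and completes the proof of Theorem 3. ∎

This last argument uses only the inequality $d^2\le\xi m$. The lower bound therefore also applies when $m$ obeys a different equation, including the one in [1].

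## VI. EXAMPLE

The plant simulated in [1] has $\varepsilon=1$, $\lambda(x)=50\cos(8\cos^{-1}x)$ and $q=10$. It lies outside the hypotheses of [1, Theorem 3], which require $\lambda\ge0$ and $q>25.5$. Theorem 2 covers it for every $\sigma>0$. For instance, with $\sigma=10$, $c=6000$, $\eta=10$ and $\kappa=\lambda_d=1$, every $H^1$ gain within sup-norm distance $500$ of (8) gives a uniform dwell time and the estimate (17), for every $\xi>0$. These values come from the theorem and not from a simulation. The constants have not been optimized, and the resulting gain and overshoot bound are very large.

## VII. CONCLUSION

NO-approximated event-triggered backstepping can reach any decay rate, with a uniform dwell time, for every bounded reaction coefficient and every Robin coefficient. On $\Lambda_r$, and for large $\bar\lambda+\sigma$, the smallest DeepONet that achieves the rate $\sigma$ in the sense of Definition 1 has size $\exp(\Theta(\sqrt{\bar\lambda+\sigma}/r))$. The sharp constant in this exponent is not determined here. The lower bound concerns static gains computed from point values of $\lambda$, and makes no claim about other encoders or about dynamic or adaptive controllers.
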